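# Anchoring a Conical Hull in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much interaction is needed to find the $k$ extreme rays, or anchors, of the conical hull of $n$ points that are distributed over machines or read as a stream. Suppose that, after normalization, every anchor is at distance at least $\alpha$ from the hull of the others. We give a polynomial-time scheme that finds all anchors in $O(\delta^{-2}\log(1/\alpha))$ rounds while storing $\tilde O(k^2n^\delta)$ points. The number of rounds depends on neither $k$ nor the dimension, and the anchors may be linearly dependent. On noisy data the scheme needs no separation: in any norm, it finds a small set of points whose covering error is at most four times the noise level. On a bounded number of machines, with unrestricted local computation, $O(\delta^{-1}\log(1/\alpha))$ rounds and $\tilde O(kn^\delta)$ points suffice. We also prove that every algorithm limited to $n^\delta$ bits needs $\Omega(\log(1/\alpha)/(\delta\log(1/\delta)))$ rounds. For fixed $\delta$, the round complexity of anchoring is therefore $\Theta(\log(1/\alpha))$.

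## 1 Introduction

Under the separability assumption, non-negative matrix factorization (NMF) and topic modeling reduce to finding the few data points whose conical hull contains all the others [2]. The standard low-memory algorithms for this task are greedy [3, 4, 5]. They find one anchor per scan, so they need $k$ passes over a stream or $k$ rounds of communication.

Zhou, Bilmes and Guestrin [1] proposed divide-and-conquer anchoring (DCA) to remove this dependence between steps; see also [6]. DCA solves $O(k\log k)$ random low-dimensional sub-problems at once and combines their votes. Its guarantee, however, assumes that every anchor has an angular advantage of order $1/k$. The usual and much weaker assumption is that each anchor is $\alpha$-far from the hull of the others. Under that assumption the known bound for random directions is exponential in a power of $1/\alpha$ [7].

Other tools also fall short in dimension $p$. A single hull membership test takes $O(p/\delta)$ passes by streaming linear programming [10], and methods based on the margin take a number of steps polynomial in $1/\alpha$ [11]. One-pass coresets of polynomial size distort the hull by a power of $p$ [9]. Blum et al. [8] approximate the hull in logarithmically many passes with memory comparable to the optimal hull size, but only in the plane.

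In this paper, we show that logarithmically many rounds suffice in every dimension. Our scheme keeps the one-dimensional sub-problems and the voting of DCA. Its directions come from points that are not yet covered, and each vote multiplies a sampling weight. The key fact is that the anchors are themselves data points. When a point sticks out of the current hull almost as far as any point does, a *constant fraction* of its mixing weight must therefore lie on anchors that stick out in the same direction. To our knowledge, no earlier algorithm with memory polynomial in $k$ and $p$ had a polylogarithmic number of rounds for general conical hulls.

Our second contribution is a lower bound for all algorithms, which shows that the dependence on $\alpha$ is optimal. In particular, no one-round scheme with small messages can replace the angle assumption of [1] by separation alone. Table 1 summarizes the results.

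*Table 1: Rounds and memory for anchoring. $\tilde O$ hides powers of $\log n$ and of the logarithm of the inverse accuracy or separation.*

| Method | Rounds | Rows stored or sent | Setting |
|---|---|---|---|
| Greedy [3, 4] | $O(k)$ | $O(k)$ | any |
| DCA [1] | $1$ | $O(k\log k)$ | angle assumption |
| Random directions [7] | $1$ | $(pk)^{\mathrm{poly}(1/\alpha)}$ | $\alpha$-separated |
| Planar hulls [8] | $O(\log\frac1\varepsilon)$ | $O(k)$ | $p=2$, error $\varepsilon$ |
| Theorem 1 | $O(\delta^{-2}\log\frac1\varepsilon)$ | $\tilde O(k\min\{k,p\}n^\delta)$ | any norm, error $4\varepsilon$ |
| Corollary 1 | $O(\delta^{-2}\log\frac1\alpha)$ | $\tilde O(k\min\{k,p\}n^\delta)$ | $\alpha$-separated |
| Theorem 2 | $O(\delta^{-1}\log\frac1\alpha)$ | $\tilde O(kn^\delta)$ | $\alpha$-separated, $O(1)$ machines |
| Theorem 3 | $\Omega\big(\frac{\log(1/\alpha)}{\delta\log(1/\delta)}\big)$ | $n^\delta$ bits | $\alpha$-separated, two machines |

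Several ingredients come from earlier work. Reweighting violated constraints is due to Clarkson [12, 13], and its streaming form with large multipliers is from [10]. Their analysis advances one element of a basis per round, which costs a factor of the dimension. Assadi [14] avoids this cost for approximate matching by advancing a fixed fraction of an optimal solution, and Lemma 1 plays the same role here. Sampling the points that remain uncovered follows the skyline algorithm of [15]. For linear spans, error reduction in few passes is due to Deshpande et al. [16].

We define the problem in §2 and present the algorithms, with examples, in §3. The lower bound is in §4.

## 2 Separability Assumption and Distributed Minimum Conical Hull Problem

Let $X$ have rows $x_1,\dots,x_n\in\mathbb R^p$, scaled so that $\langle c,x_i\rangle=1$ for a known vector $c$. For non-negative data one can take $c=\mathbf 1$. A conical combination of rows that equals a row is then a convex combination, so the extreme rays of $\operatorname{cone}(X)$ correspond to the vertices of $\operatorname{conv}(X)$.

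Fix any norm, scaled so that $X$ has diameter at most $1$. For nonempty $Q\subseteq[n]$ put
$$\Delta_Q(z)=\operatorname{dist}(z,\operatorname{conv}X_Q),\qquad \operatorname{err}(Q)=\max_i\Delta_Q(x_i).$$

**Definition 1 (Separability assumption).** $X$ is *$(k,\varepsilon)$-separable* if $\operatorname{err}(A)\le\varepsilon$ for some $A\subseteq[n]$ with $|A|\le k$. Equivalently,
$$\|x_i-x_i^\circ\|\le\varepsilon,\qquad x_i^\circ=\sum_{a\in A}F_{ia}x_a,\qquad F_{ia}\ge0,\quad\sum_aF_{ia}=1 .$$

We assume $2\le k\le n$. The general separability assumption $X=FY_A$ of [1] requires $F$ to contain an identity block. The rows of $Y_A$ are then rows of $X$, so after scaling it is the case $\varepsilon=0$.

**Definition 2 (Separation [2]).** $X$ is *$\alpha$-separated* if every vertex of $\operatorname{conv}(X)$ is at distance at least $\alpha$ from the convex hull of the other vertices.

**Definition 3 (Distributed minimum conical hull problem).** The rows are split arbitrarily among machines. In one *round*, a coordinator broadcasts a message and every machine replies. At the end the coordinator must output the vertices of $\operatorname{conv}(X)$. In the streaming version, a round is one pass over the rows. The *cost* is the largest total amount sent by any one party, or the memory of the streaming algorithm.

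We use the following form of the separating hyperplane theorem. If $\Delta_Q(x)>0$, there is a vector $u$ of dual norm $1$ such that $g(z)=\langle u,z\rangle-\max_{q\in Q}\langle u,x_q\rangle$ satisfies
$$g(x)=\Delta_Q(x),\qquad g(z)\le\Delta_Q(z)\quad\text{for all }z. \tag{1}$$
We choose $g$ by a fixed rule and call it the *separator* of $x$ from $Q$. It is affine and $1$-Lipschitz.

## 3 Algorithms for Distributed Minimum Conical Hull Problem

### 3.1 Reweighted Divide-and-Conquer Anchoring

The algorithm grows a set $Q$ and halves a bound on $\operatorname{err}(Q)$ in each phase. Given a target error $\tau\in(0,1/2]$ and an integer $\Gamma\ge2$, set
$$J=\lceil\log_2(1/\tau)\rceil,\quad \lambda=\lceil\log_\Gamma(3n)\rceil,\quad L=8\lambda,\quad d=\min\{p,k-1\},\quad \zeta=\frac1{2nJ\lambda L},$$
$$s=\Big\lceil kL\Gamma\ln\frac k\zeta\Big\rceil,\qquad \eta=\frac1{sL\Gamma},\qquad N=\Big\lceil\frac1\eta\ln\frac{(n+1)^{d+1}}\zeta\Big\rceil .$$

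> **Algorithm 1** RDCA$(X,k,\tau,\Gamma)$
>
> Start with $Q=\{1\}$. Run one *phase* for each $\theta=2^{J-1}\tau,\dots,2\tau,\tau$. A phase consists of $\lambda$ *epochs*. An epoch resets all weights $w_1,\dots,w_n$ to $1$ and then performs the following *iteration* $L$ times.
>
> 1. *Sample step.* Draw $N$ indices independently with probabilities proportional to $w$, and add them to $Q$.
> 2. *Divide step.* Let $R=\{i:\Delta_Q(x_i)>\theta\}$. For $i\in R$, let $g_i$ be the separator of $x_i$ from $Q$, and let $V_i=\{j\in[n]:g_i(x_j)>\theta/2\}$. If $R\ne\emptyset$, draw $i_1,\dots,i_s$ independently and uniformly from $R$.
> 3. *Conquer step.* Every $j\in V_{i_1}\cup\dots\cup V_{i_s}$ receives one *vote*: $w_j\leftarrow\Gamma w_j$.
>
> Return $Q$.

Each $V_i$ is the answer to a one-dimensional sub-problem. It lists the points whose projection lies well beyond the projection of the current hull.

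Neither $w$ nor $R$ is stored. The weight of a row and its membership in $R$ can be recomputed from that row and the rows drawn so far. In a stream, each of the two samples takes one pass of reservoir sampling. On machines, each takes two rounds: the machines report their total weights, and then return as many draws as the coordinator assigns to them. The drawn rows are broadcast in the next round. For the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, all local work is linear or convex quadratic programming and takes polynomial time.

### 3.2 Number of Rounds

Throughout this subsection $X$ is $(k,\varepsilon)$-separable and $\theta\ge4\varepsilon$. The three lemmas concern one iteration, and their probabilities are conditional on everything that happened earlier.

**Lemma 1 (Mixing weight in a sub-problem).** *If $\operatorname{err}(Q)\le2\theta$, then every $i\in R$ satisfies $\sum_{a\in A\cap V_i}F_{ia}>1/8$.*

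*Proof.* Anchors are rows of $X$, so (1) gives $g_i(x_a)\le2\theta$ for all $a\in A$. For $a\notin V_i$ we have $g_i(x_a)\le\theta/2$. Since $g_i(x_i)>\theta$,
$$\frac{3\theta}4\le\theta-\varepsilon<g_i(x_i^\circ)=\sum_aF_{ia}\,g_i(x_a)\le\frac\theta2+2\theta\sum_{a\in A\cap V_i}F_{ia}.\qquad\square$$

**Lemma 2 (Sampling weight in a sub-problem).** *With probability at least $1-\zeta$ over the sample step, $w(V_i)\le\eta\,w([n])$ for every $i\in R$.*

*Proof.* The points $x_j^\circ$ lie in an affine space of dimension at most $d$, where halfspaces have VC dimension at most $d+1$. By the Sauer–Shelah lemma, there are at most $(n+1)^{d+1}$ sets of the form $\{j:g(x_j^\circ)>0\}$ with $g$ affine. A set of weight more than $\eta\,w([n])$ is missed by the sample with probability at most $e^{-\eta N}$. So, with probability at least $1-\zeta$, every such set that is disjoint from $Q$ has weight at most $\eta\,w([n])$.

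Apply this to $H=\{j:g_i(x_j^\circ)>\varepsilon\}$. For $q\in Q$ we have $g_i(x_q^\circ)\le g_i(x_q)+\varepsilon\le\varepsilon$, so $H\cap Q=\emptyset$. For $j\in V_i$ we have $g_i(x_j^\circ)>\theta/2-\varepsilon\ge\varepsilon$, so $V_i\subseteq H$. $\square$

Call $i\in R$ *neglected* if some anchor in $A\cap V_i$ receives no vote in this iteration.

**Lemma 3 (Neglected points).** *With probability at least $1-\zeta$ over the divide step, at most $|R|/(L\Gamma)$ indices are neglected.*

*Proof.* Assume $R\neq\emptyset$. Call $a\in A$ *popular* if $a\in V_i$ for at least $|R|/(kL\Gamma)$ indices $i\in R$. A popular anchor receives no vote with probability at most $e^{-s/(kL\Gamma)}\le\zeta/k$. If all popular anchors receive a vote, then $i$ is neglected only when $V_i$ contains an unpopular anchor. Each of the at most $k$ unpopular anchors accounts for fewer than $|R|/(kL\Gamma)$ indices. $\square$

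**Proposition 1 (Progress in an epoch).** *Suppose an epoch starts with $\operatorname{err}(Q)\le2\theta$, and the conclusions of Lemmas 2 and 3 hold in all its iterations. Then the number of rows with $\Delta_Q(x_i)>\theta$ decreases by a factor of at least $\Gamma$.*

*Proof.* By Lemma 2, an iteration multiplies the total weight by at most $1+\Gamma s\eta=1+1/L$. The final total weight is therefore at most $en<\Gamma^\lambda$. Hence each anchor $a$ receives a number of votes $v_a<\lambda$ during the epoch.

Let $R_0$ and $R_L$ be the sets $\{i:\Delta_Q(x_i)>\theta\}$ at the start and at the end of the epoch. Since $Q$ only grows, every iteration has $R_L\subseteq R\subseteq R_0$ and $\operatorname{err}(Q)\le2\theta$. Suppose some $i\in R_L$ is never neglected. Summing Lemma 1 over the $L$ iterations gives
$$\sum_aF_{ia}v_a>L/8=\lambda .$$
This is impossible, because the left side is an average of numbers smaller than $\lambda$. So every index in $R_L$ is neglected at least once, and Lemma 3 gives $|R_L|\le L\cdot|R_0|/(L\Gamma)$. $\square$

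**Theorem 1 (Number of rounds).** *Let $X$ be $(k,\varepsilon)$-separable, let $\tau\in(0,1/2]$ satisfy $\tau\ge4\varepsilon$, and let $\delta\in(0,1]$. With probability at least $1-1/n$, Algorithm 1 with $\Gamma=\lceil n^{\delta/2}\rceil$ returns $Q$ with $\operatorname{err}(Q)\le\tau$. It uses $O(\delta^{-2}\log(1/\tau))$ rounds, and both $|Q|$ and the cost are $\tilde O(k\min\{k,p\}\,n^\delta)$ rows.*

*Proof.* There are $J\lambda L$ iterations, so the conclusions of Lemmas 2 and 3 hold throughout with probability at least $1-1/n$. The first phase starts with $\operatorname{err}(Q)\le1\le2\theta$. If a phase starts with $\operatorname{err}(Q)\le2\theta$, then by Proposition 1 it ends with at most $n\Gamma^{-\lambda}<1$ rows farther than $\theta$. It thus ends with $\operatorname{err}(Q)\le\theta$, and induction gives the error bound.

We have $\lambda=O(\min\{1/\delta,\log n\})$, and the number of rounds is $O(J\lambda^2)$. The number of rows drawn is at most
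$$J\lambda L(N+s)=O\big(kd\,\Gamma^2\lambda^4J\log^2(nJ)\big).\qquad\square$$

**Remarks.** Taking $\delta=1/\log_2n$ gives $O(\log^2n\log(1/\tau))$ rounds with $\tilde O(k\min\{k,p\})$ rows.

The factor $4$ can be reduced to $1+\gamma$, for any $\gamma\in(0,1]$, if the cost may depend on $p$. Suppose only that $\tau\ge(1+\gamma)\varepsilon$. All phases except the last two still have $\theta\ge4\varepsilon$. In those two, use $V_i=\{j:g_i(x_j)>0\}$, $d=p$ and $L=\lceil4\lambda/\gamma\rceil$, and adjust $\zeta$ to the new number of iterations. The proof of Lemma 1 gives mixing weight greater than $(\theta-\varepsilon)/(2\theta)\ge\gamma/4$. Lemma 2 holds by counting halfspaces on the $x_j$ themselves. Proposition 1 follows as before. This adds $O(\delta^{-2}/\gamma)$ rounds and $\tilde O(kpn^\delta/\gamma^3)$ rows.

### 3.3 Exact Anchors

One further round turns an approximate hull into the exact anchor set. Comparing a point with the points far from it is the "robust loner" idea of [2].

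**Lemma 4 (Exact recovery).** *Let $X$ be $\alpha$-separated with at least two vertices, and let $\operatorname{err}(Q)\le\alpha^3/16$. Then the vertices can be found by maximizing at most $|Q|$ linear functions over $X$, all computed from $X_Q$.*

*Proof.* For $q\in Q$, let $Q^q=\{j\in Q:\|x_j-x_q\|\ge\alpha/2\}$. Whenever $Q^q\ne\emptyset$ and $\Delta_{Q^q}(x_q)>0$, let $g^q$ be the separator of $x_q$ from $Q^q$, and output the lexicographically largest row that maximizes $g^q$. Every output is a vertex. It remains to show that every vertex $v$ is output.

Note that $\alpha\le1$, and put $\rho=\alpha^2/16$. By separation, some $u$ of dual norm $1$ has $\langle u,v-v'\rangle\ge\alpha$ for all other vertices $v'$. Any $z\in\operatorname{conv}(X)$ equals $(1-t)v+tz'$ with $z'$ in the hull of the other vertices. Then $\|v-z\|\le t$ and $\langle u,v-z\rangle\ge t\alpha$, so
$$\langle u,v-z\rangle\ge\alpha\|v-z\|. \tag{2}$$
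Since $\Delta_Q(v)\le\alpha\rho$, some $q=q(v)\in Q$ has $\langle u,v-x_q\rangle\le\alpha\rho$. By (2), $\|v-x_q\|\le\rho$.

Every $j\in Q^q$ has $\|x_j-v\|\ge\alpha/2-\rho\ge\alpha/4$. By (2), $\langle u,x_q-x_j\rangle\ge\alpha^2/4-\alpha\rho\ge3\rho$. For every other vertex $v'$ we have $\|x_{q(v')}-x_q\|\ge\alpha-2\rho\ge\alpha/2$, so $q(v')\in Q^q$. Hence $g^q$ is defined, with $g^q(x_q)\ge3\rho$ and $g^q(x_{q(v')})\le0$. It follows that $g^q(v)\ge2\rho>\rho\ge g^q(v')$. Thus $v$ is the unique maximizer of $g^q$. $\square$

Theorem 1 with $\varepsilon=0$ and $\tau=\alpha^3/16$ now gives the following.

**Corollary 1 (Anchoring in logarithmically many rounds).** *Let $X$ be $\alpha$-separated, $\alpha\le1/2$, with at most $k$ anchors. With probability at least $1-1/n$, all anchors are found exactly in $O(\delta^{-2}\log(1/\alpha))$ rounds, at a cost of $\tilde O(k\min\{k,p\}\,n^\delta)$ rows.*

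### 3.4 Anchoring on Few Machines

With few machines, one of them holds a large part of the mixing weight of each point. It can look for that part by covering a broadcast sample with its own rows. This local task is a partial version of the general minimum conical hull problem of [1], and we solve it by exhaustive search.

**Theorem 2 (Few machines).** *Let a $(k,\varepsilon)$-separable $X$ be split among $M$ machines, let $\tau\in(0,1/2]$ satisfy $\tau\ge2M\varepsilon$, and let $\delta\in(0,1]$. With probability at least $1-1/n$, a set $Q$ with $\operatorname{err}(Q)\le\tau$ can be found in $O(M\delta^{-1}\log(1/\tau))$ rounds, each of cost $\tilde O(M^2kn^\delta)$ rows. If $\varepsilon=0$ and $X$ is $\alpha$-separated, $\alpha\le1/2$, the anchors are found exactly in $O(M\delta^{-1}\log(1/\alpha))$ rounds.*

*Proof.* Keep $\Gamma$ and $\lambda$ as in Theorem 1, and start with $Q=\{1\}$ and $D=1$. A phase starts with $\operatorname{err}(Q)\le D$, where $D>\tau$. In $\lambda$ iterations it reduces this bound to $\theta=(1-\frac1{2M})D$. There are $O(M\log(1/\tau))$ phases. Let $I$ be the total number of iterations, and put
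$$K=2M^2\Gamma k,\qquad s=\big\lceil8\Gamma\big(K\ln(n+1)+\ln(nI)\big)\big\rceil .$$

Consider one iteration, and write $R(Q)=\{i:\Delta_Q(x_i)>\theta\}$, which we may assume is nonempty. Say that $C\subseteq[n]$ *serves* $i$ if $\Delta_{Q\cup C}(x_i)\le\theta$. Let $A_m$ be the set of anchors on machine $m$. For each $i$, some $m$ has $\sum_{a\in A_m}F_{ia}\ge1/M$. Convexity of the distance gives
$$\Delta_{Q\cup A_m}(x_i)\le\varepsilon+\sum_{a\notin A_m}F_{ia}\Delta_Q(x_a)\le\varepsilon+\Big(1-\frac1M\Big)D\le\theta .$$
So every row is served by some $A_m$.

The coordinator obtains and broadcasts $s$ independent uniform draws from $R(Q)$. Each machine repeatedly chooses a set of at most $k$ of its rows that serves at least $s/(2M\Gamma)$ draws not served by its earlier choices. It stops when no such set exists, after at most $2M\Gamma$ choices. The union $U$ of all chosen sets has $|U|\le K$ and is added to $Q$.

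By the stopping rule, fewer than $s/(2M\Gamma)$ draws are served by $A_m$ but by no choice of machine $m$. Hence fewer than $s/(2\Gamma)$ draws lie in $R(Q\cup U)$. For any fixed $U$ with $|R(Q\cup U)|>|R(Q)|/\Gamma$, the Chernoff bound gives this event probability at most $e^{-s/(8\Gamma)}$. There are at most $(n+1)^K$ sets $U$ of size at most $K$. So, except with probability $1/(nI)$, the iteration shrinks $R(Q)$ by a factor of $\Gamma$. After $\lambda$ such iterations it is empty. The last claim follows from Lemma 4. $\square$

### 3.5 Examples

**NMF and topic models.** Let $X$ be non-negative with unit row sums, such as a normalized word co-occurrence matrix. Suppose each row is within $\varepsilon$ in $\ell_1$ of the corresponding row of a $(k,0)$-separable matrix. Then $X$ is $(k,2\varepsilon)$-separable and has diameter at most $2$. In $O(\delta^{-2}\log(1/\varepsilon))$ rounds, Theorem 1 finds $\tilde O(k^2n^\delta)$ actual rows whose convex combinations reproduce every row within $8\varepsilon$. No rank or conditioning assumption is used.

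**Perturbed anchors.** Take any $k$ points of Euclidean diameter at most $1$ in $\mathbb R^p$, $p\ge2$, and add independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma\le1$. Let $X$ consist of these points and arbitrary convex combinations of them. Ball [17] proved that every convex body has standard Gaussian surface area at most $4p^{1/4}$. Integrating over parallel bodies, a given perturbed point lies at a distance in $(0,t]$ from the hull of the others with probability at most $4p^{1/4}t/\sigma$. So, with probability at least $0.9$, the separation is at least $\sigma/(80kp^{1/4})$ and the diameter is $O(\sqrt{p+\log k})$. All vertices are then found in $O(\delta^{-2}\log(kp/\sigma))$ rounds.

## 4 Lower Bound for Distributed Minimum Conical Hull Problem

**Theorem 3 (Necessary number of rounds).** *There is an absolute constant $c_0>0$ with the following property. Fix $\delta\in(0,1/4]$, let $n$ be sufficiently large, and let $\exp(-n^{\delta/4})\le\alpha\le1/\ln n$. Consider any randomized algorithm of cost at most $n^\delta$ bits that finds the anchors, with probability at least $2/3$, of every Euclidean $\alpha$-separated input with $n$ rows and $k,p=O_\delta(\log n\log(1/\alpha))$. Whether it runs on two machines or on a stream, it needs at least*
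$$c_0\,\frac{\log(1/\alpha)}{\delta\log(1/\delta)}$$
*rounds.*

We reduce from pointer chasing. Alice holds $f_1:[B]\to[B]$ and Bob holds $f_2:[B]\to[B]$. Write $f_i=f_1$ for odd $i$ and $f_i=f_2$ for even $i$. Let $\pi_0=1$ and $\pi_i=f_i(\pi_{i-1})$. We use the following theorem of Mao, Yang and Zhang, which sharpens a bound of Nisan and Wigderson [19].

**Pointer chasing bound [18, Corollary 1.3].** *Every randomized protocol that computes $\pi_r\bmod2$ with error at most $1/3$, in $r-1$ alternating messages starting with Alice, communicates $\Omega(B/r)$ bits.*

Each possible step of the chase will be a row. The steps actually taken will be anchors, and all other steps will lie in the hull of the anchors.

### 4.1 Representing Pointers by Points

Let $r=S\ell$, so that the chase has $S$ blocks of $\ell$ steps. Put
$$q=8\ell^2,\qquad \omega=\frac1{4\ell^2},\qquad T=\lceil6q\ln B\rceil,\qquad Z=q^{\ell+1},\qquad m=STZ .$$
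Fix a code $c:[B]\to[q]^T$ in which distinct words agree in at most $\omega T$ positions. Such a code exists: two random words agree in more than $2T/q=\omega T$ positions with probability at most $e^{-T/(3q)}\le B^{-2}$.

We use a polytope of consistent local distributions, as in Sherali–Adams relaxations. Let $\mathcal K\subset\mathbb R^m$ consist of the families $y=(y_{t,\nu})_{t\in[S],\,\nu\in[T]}$ such that:

- each $y_{t,\nu}$ is a probability distribution on tuples $(\sigma_0,\dots,\sigma_\ell)\in[q]^{\ell+1}$;
- for $t<S$, the law of $\sigma_\ell$ under $y_{t,\nu}$ equals the law of $\sigma_0$ under $y_{t+1,\nu}$.

The polytope lies in a hyperplane that misses the origin. So every affine function $G$ on $\mathcal K$ is the inner product with a unique vector in $\operatorname{span}\mathcal K$, and we identify $G$ with that vector. Inequalities between functions are meant on $\mathcal K$.

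The *base points* are $0$ and the negatives of the $m$ coordinate functions. Their norms are at most $1$. Let $P$ be their convex hull.

**Lemma 5 (Small functions).** *If $-1/Z\le G\le0$, then $G\in P$. If $|G|\le1/(2Z)$, then $\|G\|_2\le2$.*

*Proof.* The polytope $\mathcal K$ is defined by equations and non-negativity. If $G\le0$, Farkas' lemma writes $-G$ as a non-negative combination of the coordinate functions and the constant $1$. The constant is itself a sum of coordinate functions, so it can be omitted. Evaluate at the family of uniform distributions, whose coordinates all equal $1/Z$. If $G\ge-1/Z$, the coefficients sum to at most $1$, so $G\in P$.

For the second claim, $G$ is the difference of the functions $G-\frac1{2Z}$ and $-\frac1{2Z}$, which both lie in $P$. $\square$

For a block $t$ and a tuple $h=(h_0,\dots,h_j)$ over $[B]$, with $j\le\ell$, define the affine function
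$$a_t(h)=\frac1T\sum_{\nu=1}^T\Pr_{\sigma\sim y_{t,\nu}}\big[\sigma_i=c(h_i)_\nu\text{ for }0\le i\le j\big].$$
For $0\le j\le\ell$, set
$$\xi_j=2j\omega\le\frac1{2\ell},\qquad W_{t,j}=8\ell Z\,(12\ell)^{t-1}\Big(1+\frac1\ell\Big)^j .$$

Let $t\in[S]$, $j\in[\ell]$ and $h=(h_0,\dots,h_{j-1})\in[B]^j$. Let $h^+$ be $h$ followed by $f_{(t-1)\ell+j}(h_{j-1})$. The player who owns step $(t-1)\ell+j$ creates the row
$$G_{t,h}/W_{t,j},\qquad\text{where}\quad G_{t,h}=a_t(h)-a_t(h^+)-\xi_j\big(1-a_t(h)\big).$$
This row is *true* if $h=(\pi_{(t-1)\ell},\dots,\pi_{(t-1)\ell+j-1})$, and *false* otherwise. Alice also creates the row $(1-a_1((\pi_0)))/W_{1,0}$, which we call the true row of step $0$. All these rows have absolute value at most $1/(8\ell Z)$ on $\mathcal K$.

For the analysis, put
$$E_{t,j}=1-a_t\big((\pi_{(t-1)\ell},\dots,\pi_{(t-1)\ell+j})\big),\qquad E_{t,-1}=0,$$
$$G^*_{t,j}=E_{t,j}-(1+\xi_j)E_{t,j-1}\qquad(0\le j\le\ell).$$
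The true rows are exactly $G^*_{1,0}/W_{1,0}$ and the rows $G^*_{t,j}/W_{t,j}$ with $j\ge1$.

### 4.2 Anchors of the Constructed Hull

**Proposition 2 (False rows are covered).** *Every false row is a convex combination of true rows and base points, with positive weight on the base points.*

*Proof.* Say that a function has *price* at most $w$ if it is bounded above by a non-negative combination of true rows whose coefficients sum to at most $w$.

We first show that $G^*_{t,i}$ has price at most $W_{t,i}$ for all $t$ and $0\le i\le\ell$. This is immediate if $i\ge1$ or $t=1$. For the remaining case, the consistency of adjacent blocks gives $E_{t+1,0}\le E_{t,\ell}$. Unrolling the definition of $G^*$,
$$G^*_{t+1,0}\le E_{t,\ell}=\sum_{i=0}^{\ell}\Big(\prod_{j=i+1}^{\ell}(1+\xi_j)\Big)G^*_{t,i}.$$
Each product is at most $e^{1/2}<2$. By induction on $t$, the price of $G^*_{t+1,0}$ is at most $2(\ell+1)e\,W_{t,0}\le12\ell\,W_{t,0}=W_{t+1,0}$.

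Now let $h\in[B]^j$ give a false row in block $t$, and let $i\le j-1$ be its first incorrect position. The words $c(h_i)$ and $c(\pi_{(t-1)\ell+i})$ differ at all but an $\omega$ fraction of the positions $\nu$. Where they differ, a tuple $\sigma$ that matches $h$ matches the true pointers before position $i$ and fails at position $i$. Therefore
$$a_t(h)\le E_{t,i}-E_{t,i-1}+\omega\le G^*_{t,i}+\xi_i+\omega\le G^*_{t,i}+\xi_j-\omega .$$
Using $a_t(h^+)\ge0$ and $\xi_j^2\le\omega$, we obtain
$$G_{t,h}\le(1+\xi_j)a_t(h)-\xi_j\le(1+\xi_j)G^*_{t,i}+\xi_j^2-\omega\le(1+\xi_j)G^*_{t,i}.$$
So the row $x=G_{t,h}/W_{t,j}$ has price at most
$$(1+\xi_j)\frac{W_{t,i}}{W_{t,j}}\le\frac{1+1/(2\ell)}{1+1/\ell}\le1-\frac1{4\ell}.$$

Thus $x=\sum_v\mu_vv+G$, where $v$ ranges over the true rows, $\mu_v\ge0$, $\sum_v\mu_v\le1-\frac1{4\ell}$ and $G\le0$. All rows involved are bounded by $1/(8\ell Z)$, so $G\ge-1/(4\ell Z)$. Lemma 5 gives $4\ell G\in P$. Give this point weight $1/(4\ell)$, and put any remaining weight on $0$. $\square$

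**Proposition 3 (True rows are separated).** *Every true row is at distance at least $\big(2Z(12\ell)^S\sqrt{ST}\big)^{-1}$ from the hull of the base points and the other true rows.*

*Proof.* Consider the true row of step $i_0\in\{0,\dots,r\}$. For each $\nu$, choose a sequence of symbols indexed by $i=0,\dots,r$ that equals $c(\pi_i)_\nu$ for $i<i_0$ and differs from it for $i\ge i_0$. Let $y_{t,\nu}$ be the point mass on entries $(t-1)\ell,\dots,t\ell$ of this sequence. Then $y\in\mathcal K$ and $\|y\|_2=\sqrt{ST}$.

At this $y$, for $j\ge0$, we have $E_{t,j}=1$ if $(t-1)\ell+j\ge i_0$, and $E_{t,j}=0$ otherwise. So the function $G^*$ of step $i_0$ equals $1$, those of earlier steps equal $0$, and those of later steps are negative. The base points are non-positive at $y$. The claim follows because every $W_{t,j}$ is at most $2Z(12\ell)^S$. $\square$

*Proof of Theorem 3.* Choose
$$\ell=\Big\lfloor\frac1{4\delta}\Big\rfloor,\qquad B=\lceil n^{2\delta}\rceil,\qquad S=\Big\lfloor\frac{\ln(1/\alpha)}{4\ln(12\ell)}\Big\rfloor .$$
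Add one new coordinate for each base point $b$, and give Alice the two rows $(b,\pm e_b)$. The true and false rows are zero in the new coordinates. Each new row is at distance at least $1$ from the hull of all other rows, and $b$ is the midpoint of its two rows. The inner products with $y$ in Proposition 3 do not change.

By Propositions 2 and 3, the vertices are exactly the $2(m+1)$ new rows and the $r+1$ true rows. No false row equals a vertex. Hence $k,p=O_\delta(\log n\log(1/\alpha))$. The number of rows is at most $k+2SB^\ell=O_\delta(n^{1/2+\delta/4})$, and we pad to $n$ rows with copies of $0$.

All norms are at most $2$ by Lemma 5. After division by $4$, the diameter is at most $1$ and the separation is at least
$$\big(8Z(12\ell)^S\sqrt{ST}\big)^{-1}\ge\alpha .$$
Indeed, $(12\ell)^S\le\alpha^{-1/4}$. Also $\ln n\le1/\alpha$, so $8Z\sqrt{ST}=O_\delta\big(\sqrt{\ln(1/\alpha)/\alpha}\big)\le\alpha^{-3/4}$ for large $n$. Adding $1$ to every entry and appending a constant coordinate makes the rows non-negative and normalized as in §2, without changing distances.

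Suppose the algorithm uses $\rho$ rounds. Alice and Bob simulate it with $2\rho$ alternating messages. On two machines they exchange their replies, and both simulate the coordinator with shared randomness. On a stream they pass the memory back and forth. The owner of step $r$ then sees which of its rows for that step is an anchor, reads off $\pi_r$, and announces its parity. This takes at most $2\rho+1$ messages.

If $2\rho+1\le r-1$, the protocol communicates at most $rn^\delta$ bits. Since $r=O_\delta(n^{\delta/4})$, this is $o(B/r)$, which contradicts the pointer chasing bound. Hence $\rho\ge(S\ell-1)/2$, which is the stated bound. $\square$

**Remarks.** The rows of this instance are rational with $\operatorname{poly}(k)$ bits. When $\log(1/\alpha)=n^{o(1)}$, the algorithms of §3, run with $\delta/2$, fit within $n^\delta$ bits on inputs of this size. In this range the round complexity is $\Theta(\log(1/\alpha))$ for every fixed $\delta$. On two machines, the dependence on $\delta$ is also determined up to a factor of $\log(1/\delta)$.

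The instance has $r=\Omega_\delta(k/\log n)$. So, when no separation is assumed, the $k$ rounds of the greedy algorithms are nearly optimal.

## 5 Conclusion

Anchors can be found with small messages in a number of rounds that depends on neither their number nor the dimension. The worst-case cost in rounds is the logarithm of the inverse separation, and no algorithm avoids it. The upper bound uses only random sampling, separating hyperplanes and one-dimensional sub-problems, and it extends to noisy data in any norm.

### 5.1 Future Works and Discussions

- For many machines or a stream, the dependence on $\delta$ lies between $1/(\delta\log(1/\delta))$ and $1/\delta^2$. We do not determine it.
- Theorem 2 has cost nearly linear in $k$, but it needs few machines and exhaustive local search. We do not know whether a streaming algorithm can reach this cost in polylogarithmically many passes in high dimension.
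- On noisy data, Theorem 1 returns more than $k$ rows. Reducing them to exactly $k$ is a separate, in-memory problem that we do not address.
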